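# The Onset of Regular Asymptotics in Sigmoidal Network Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine the sample size at which the regular formula $\sigma^2S/N$ begins to describe a typical sigmoidal network with $S$ parameters. We consider bias-free tanh networks with fixed input dimension $L\ge3$, unit hidden weight vectors, bounded output weights, uniform inputs on the sphere, and Gaussian noise. The target is a uniformly random network with $H\to\infty$ hidden units. Put $N_*=\exp\{2\rho(L!\,H)^{1/(L-1)}\}$, where $\rho$ is an explicit constant of the activation. With high probability, the target lies at distance $N_*^{-1/2+o(1)}$ from the networks with $H-1$ units. For $N=N_*^{\,t}$ data, superpolynomially many in $H$, the error of the MLE is asymptotic in probability to $(\sigma^2S/N)\min(1,t)^{L-1}$. To first order, no estimator has a smaller average error.

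## I. INTRODUCTION

The standard asymptotic theory fails for a neural network when the target is overrealizable, that is, realized by a smaller network. Such targets form a null set, so one may doubt that the failure matters. Fukumizu ([1]) argued that it does: a regular target may be so nearly overrealizable that the standard theory needs an enormous sample. He supported this by an experiment on a small linear network. He also asked how the statistical behavior of networks differs from that of linear models such as polynomials.

This paper answers both questions for random targets in a nonlinear model of fixed input dimension and growing width. On the logarithmic scale there is a single critical sample size $N_*$. Below it, the data cannot distinguish the target from an overrealizable one. If the sample size is also superpolynomial in the width, polynomial regression is as good as any estimator, to first order. Above $N_*$, the maximum likelihood estimator (MLE) obeys the regular formula.

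Most later work on singular models fixes the model and the target, and lets $N\to\infty$ ([2], [3]). It is known that wide analytic networks can be compressed with very small error ([4]), and that distinct Gaussian mixtures with generic centers can be extremely close in low dimension ([5], [6]). These results do not locate the threshold. Effective widths in the different regime of growing input dimension are studied in [7].

The main difficulty is geometric. The Alexander–Hirschowitz theorem ([8]) and generic identifiability of symmetric tensors ([9]) show that counting parameters predicts when exact moments determine the hidden units. They give no error bounds. Stable recovery based on flattenings or on Kruskal's condition ([10]) stops short of the parameter count. We prove stable versions of both theorems for random real units, which reach the parameter count asymptotically.

## II. STATISTICAL PRELIMINARIES

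### A. Sigmoidal networks and random targets

Fix $L\ge3$ and put $d=L-1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^L$, with uniform probability measure $\omega$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\omega)$. The model is

$$f_\theta(x)=\sum_{i=1}^H a_i\,\varphi(w_i\cdot x),\qquad w_i\in\mathbb S,\quad |a_i|\le B,\tag{1}$$

where $2\le B\le H$. It has $S=LH$ parameters.

The activation $\varphi$ is continuous and odd. By the Funk–Hecke formula, the operator $(Tg)(x)=\int\varphi(w\cdot x)g(w)\,d\omega(w)$ multiplies spherical harmonics of degree $k$ by a number $\lambda_k$. We assume, for some $\rho>0$, that

$$\lambda_k\ne0\ \text{ for all odd }k,\qquad |\lambda_k|=e^{-(\rho+o(1))k}\quad(k\to\infty,\ k\text{ odd}).\tag{2}$$

**Example.** The function $\varphi(u)=\tanh\beta u$, $\beta>0$, satisfies eq.(2) with $\rho=\operatorname{arsinh}(\pi/2\beta)$.

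To see this, let $p_k$ be the orthonormal polynomials for the law $\nu$ of $w\cdot x$. Then $\lambda_k=p_k(1)^{-1}\int\varphi p_k\,d\nu$, and $p_k(1)$ grows polynomially. We have $\tanh\beta u=(2/\beta)\sum_{j\ge1}u/(u^2+y_j^2)$ with $y_j=(j-\frac12)\pi/\beta$. For odd $k$ put $c_k(y)=p_k(iy)/(iy)$. The quotient $(p_k(u)-c_k(y)u)/(u^2+y^2)$ is a polynomial of degree less than $k$, so

$$\int\frac{u\,p_k(u)}{u^2+y^2}\,d\nu=\frac1{c_k(y)}\int\frac{p_k(u)^2}{u^2+y^2}\,d\nu .$$

Since the zeros of $p_k$ are real and symmetric, $c_k(y)$ has constant sign and nondecreasing modulus for $y>0$. Hence $|\int\varphi p_k\,d\nu|\asymp1/|c_k(y_1)|$. Finally, $|p_k(iy)|^{1/k}\to y+\sqrt{1+y^2}$ ([11], §8.23).

The target is $f_0=f_{\theta_0}$. Its weights are independent, with $a_i$ uniform on $[-1,1]$ and $w_i\sim\omega$. The $N$ training data are independent pairs $(x,y)$ with $x\sim\omega$, $y=f_0(x)+\xi$, and independent noise $\xi\sim N(0,\sigma^2)$. The MLE $\hat f$ is any measurable global minimizer of the sum of square errors over the model (1).

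### B. Generalization error – regular cases –

For a fixed regular target, the standard theory predicts

$$E\|\hat f-f_0\|^2\approx\sigma^2S/N\qquad(N\to\infty).\tag{3}$$

We will see that its range of validity is governed by

$$n_*=(L!\,H)^{1/d},\qquad N_*=e^{2\rho n_*},\qquad t=\frac{\log N}{\log N_*}.\tag{4}$$

Note that $n_*^d/d!=S$.

Unless stated otherwise, limits are taken as $H\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may depend on $L,\varphi,\sigma$ and on fixed small parameters $\delta,\varepsilon,\kappa$.

### C. Polynomials and moments

Let $P_n$ be the space of homogeneous polynomials of degree $n$, restricted to $\mathbb S$. Its dimension is $D_n=\binom{n+d}{d}\sim n^d/d!$. Let $\Pi_n$ be the orthogonal projection onto $P_n$. We have $P_{n-2}\subset P_n$ and $P_nP_m\subset P_{n+m}$. For odd $n$, $P_n$ is the sum of the harmonics of odd degree at most $n$.

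For $g\in P_n$, rotation invariance gives $\|g\|\le\|g\|_\infty\le\sqrt{D_n}\|g\|$. Along a unit-speed geodesic, $g$ extends to an entire function with $|g(s)|\le e^{n|\operatorname{Im}s|}\|g\|_\infty$. Its $j$th derivative there is at most $n^j\|g\|_\infty$ (Bernstein's inequality).

Near a parameter $\theta$ we use the coordinates $v=(\alpha_i,u_i)_i\in\mathbb R^S$, with $u_i\perp w_i$. The point $\theta+v$ has weights $a_i+\alpha_i$ and $(w_i+u_i)/|w_i+u_i|$. Derivatives $\partial$ and the Fisher information matrix refer to these coordinates.

Let $K_n(w)\in P_n$ represent evaluation at $w$, and define the *moment map* $M_n(\theta)=\sum_ia_iK_n(w_i)$. For $n=O(n_*)$, its first two derivatives are bounded by $H^C$. For odd $n\to\infty$, eq.(2) gives

$$\Pi_nf_\theta=TM_n(\theta),\qquad\|T^{-1}g\|\le e^{(\rho+o(1))n}\|g\|\quad(g\in P_n),\tag{5}$$

$$\|\partial^j(f_\theta-\Pi_nf_\theta)\|_\infty\le H^Ce^{-(\rho-o(1))n}\qquad(j=0,1,2).\tag{6}$$

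For eq.(6), sum the harmonic expansion, whose $k$th term has derivatives at most $H^Ck^C|\lambda_k|$.

The *jet* of $g$ at $w$ is $(g(w),\nabla g(w))\in\mathbb R^L$, where $\nabla$ is the intrinsic gradient. The adjoint of $\partial M_n(\theta)$ sends $g$ to $(g(w_i),a_i\nabla g(w_i))_i$.

## III. GENERALIZATION ERROR FOR TYPICAL TARGETS

### A. General results

Both theorems assume the setting of II.A.

**Theorem 1.** Let $\Delta_H$ be the $L^2$ distance from $f_0$ to the networks of the model with at most $H-1$ units. Let $I_{\min}$ be the least eigenvalue of the Fisher information matrix of one observation at $\theta_0$. Then

$$\Delta_H^2=N_*^{-1+o_P(1)},\qquad I_{\min}=N_*^{-1+o_P(1)}.\tag{7}$$

The Kullback–Leibler divergence between the laws of the sample under $f_0$ and under the nearest smaller network is $N\Delta_H^2/2\sigma^2$. It therefore tends to zero in probability whenever $\limsup t<1$.

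**Theorem 2.** Assume $\log N/\log H\to\infty$, and put

$$\mathcal E=\frac{\sigma^2S}{N}\,\min(1,t)^{L-1}.\tag{8}$$

(a) The MLE satisfies $\|\hat f-f_0\|^2/\mathcal E\to1$ in probability. If $t$ is bounded, also $E\|\hat f-f_0\|^2/\mathcal E\to1$.

(b) Every estimator $\tilde f$ satisfies $E\|\tilde f-f_0\|^2\ge(1-o(1))\mathcal E$.

(c) For fixed $\delta\in(0,1)$, least squares in $P_n$, with $n$ an odd integer nearest to $(1+\delta)tn_*$, has square error $((1+\delta)^d+o_P(1))\,\sigma^2St^d/N$.

Probabilities and expectations are over both the target and the data.

### B. Two properties of the moment map

Fix $\delta\in(0,1/4)$, and let $n_\pm$ be odd integers nearest to $(1\pm\delta)n_*$. The theorems follow from two propositions, which are proved in Section IV.

For $m\in P_{n_-}$ put $\|m\|_*=\sup\{\langle m,g\rangle:g\in P_{n_-},\ \|g\|_\infty\le1\}$. Then $\|m\|_*\le\|m\|$.

**Proposition 1.** There is $\Lambda=H^{o(1)}$ such that the following hold w.h.p. In both statements, $v$ changes only units with $|a_i|\ge\delta/2$.

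(a) Every $m\in P_{n_-}$ equals $\partial M_{n_-}(\theta_0)v$ for some $v$ with $|v|\le\Lambda\|m\|_*$.

(b) Every $m\in P_{n_-}$ with $\|m\|_*\le H^{-1/2}$ equals $M_{n_-}(\theta_0+v)-M_{n_-}(\theta_0)$ for some $v$ with $|v|\le2\Lambda\|m\|_*$.

**Proposition 2.** Fix $\kappa>0$ and put $n=n_+$. The following hold w.h.p.

(a) $\|\partial M_n(\theta_0)v\|\ge e^{-n^{2/3}}|v|$ for all $v$.

(b) Let $\theta$ be any parameter of the model with $\|M_n(\theta)-M_n(\theta_0)\|\le e^{-\kappa n}$. After a permutation of units and sign changes $(a,w)\mapsto(-a,-w)$, we have $\theta=\theta_0+v$ with

$$|v|\le2e^{n^{2/3}}\|M_n(\theta)-M_n(\theta_0)\|.$$

### C. Distance to the overrealizable targets

*Proof of Theorem 1.* W.h.p., $H^{-2}\le\min_i|a_i|\le H^{-1/2}$. Let $i$ attain the minimum. Apply Proposition 1(b) to $m=a_iK_{n_-}(w_i)$, and then delete unit $i$. The resulting network has $H-1$ units, output weights bounded by $2$, and the same $M_{n_-}$ as the target. Eq.(6) gives $\Delta_H\le e^{-(\rho-o(1))n_-}$.

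Conversely, regard a smaller network as a parameter $\theta$ with one zero output weight. If $\|f_\theta-f_0\|\le e^{-\rho(1+2\delta)n_*}$, then eq.(5) and Proposition 2(b) make some $|a_i|$ exponentially small in $n_*$. This contradicts $|a_i|\ge H^{-2}$.

Next, $\sigma^2I_{\min}=\min_{|v|=1}\|\partial f_{\theta_0}v\|^2$. This is at least $e^{-(2\rho+o(1))n_+}$, by eq.(5) and Proposition 2(a). Since $D_{n_-}<S$, the map $\partial M_{n_-}(\theta_0)$ has a nonzero kernel, so eq.(6) gives the upper bound $e^{-(2\rho-o(1))n_-}$. Let $\delta\to0$. ∎

### D. The learning curve

*Proof of Theorem 2(a) and (c).* Put $\ell=tn_*=\log N/2\rho$, so that $\ell^d/d!=St^d$. By assumption, $H^C=N^{o(1)}$.

*Reduction to the $L^2$ norm.* Let $n_0$ be an odd integer nearest to $20\ell$, so that $D_{n_0}=O(\log^dN)$. Write $\langle\cdot,\cdot\rangle_N$ for the empirical inner product. Define $z\in P_{n_0}$ by $\langle z,g\rangle=\langle\xi,g\rangle_N$ for all $g\in P_{n_0}$.

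Apply Hoeffding's inequality to the entries of the empirical Gram matrix of an orthonormal basis of $P_{n_0}$. Outside an event of probability $O(e^{-N^{1/3}})$, this matrix is within $N^{-1/4}$ of the identity in operator norm, and $\|\xi\|_N\le2\sigma$. We work outside that event. Given the target and such inputs, $z$ is centered Gaussian with covariance $(\sigma^2/N)(I+o(1))$.

Call a function *admissible* if it is a linear combination of networks and their first partial derivatives, with coefficients of total size at most $N$. By eq.(6), it is uniformly within $N^{-8}$ of its projection on $P_{n_0}$. Thus admissible $g,g'$ satisfy

$$\begin{aligned}|\langle g,g'\rangle_N-\langle g,g'\rangle|&\le N^{-1/4}\|g\|\|g'\|+N^{-6},\\|\langle\xi,g\rangle_N-\langle z,g\rangle|&\le N^{-6}.\end{aligned}\tag{9}$$

The error $\hat g=\hat f-f_0$ minimizes $\mathcal L(g)=\|g\|_N^2-2\langle\xi,g\rangle_N$ over all $g=f_\theta-f_0$. From $\mathcal L(\hat g)\le0$ we obtain

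$$\|\hat g\|\le3\|z\|+N^{-2}.\tag{10}$$

In particular, $\|z\|$ and $\|\hat g\|$ are at most $N^{-1/2+o(1)}$ w.h.p. By passing to subsequences, we may assume that $t$ converges in $[0,\infty]$.

*Case 1: $\lim t\le1$.* Let $n_1,n_2$ be odd integers nearest to $(1-2\delta)\ell$ and $(1+\delta)\ell$, and put $z_j=\Pi_{n_j}z$. Then $n_1\le n_-$, and $\|T^{-1}z_1\|\le N^{-\delta+o(1)}$ w.h.p.

Apply Proposition 1(b) to $T^{-1}z_1$. It gives $g'=f_{\theta_0+v}-f_0$ with $\Pi_{n_-}g'=z_1$ and $|v|\le N^{-\delta+o(1)}$. By eq.(6) with $j=1$ and $j=0$, respectively, both $\|g'-z_1\|$ and $\|\hat g-\Pi_{n_2}\hat g\|$ are at most $N^{-(1+\delta)/2+o(1)}$.

Eq.(9) now gives $\mathcal L(g)=\|g-z_2\|^2-\|z_2\|^2+o_P(1/N)$ for both $g=\hat g$ and $g=g'$. Therefore

$$\|\hat g-z_2\|^2\le\|z_1-z_2\|^2+o_P(1/N).$$

In probability, $N\|z_2\|^2/\sigma^2\sim(1+\delta)^dSt^d$, while $N\|z_2-z_1\|^2/\sigma^2\sim D_{n_2}-D_{n_1}=O(\delta)St^d$ with a constant independent of $\delta$. Letting $\delta\to0$ proves $\|\hat g\|^2/\mathcal E\to1$.

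*Case 2: $\lim t>1$.* Choose $\delta$ so that eventually $t\ge1+10\delta$. Now $e^{o(n_*)}=N^{o(1)}$. By eqs.(5), (10) and Proposition 2(b), w.h.p. the MLE is $\theta_0+\hat v$ with

$$|\hat v|\le N^{-1/2+o(1)}e^{\rho n_+},\qquad\text{hence}\qquad|\hat v|\,e^{\rho(n_+-n_-)}\le N^{-c}.$$

The quadratic term $|\hat v|^2$ may still exceed $N^{-1/2}$, so the usual linearization in the parameter is not available. We show instead that the set of functions is nearly flat.

Let $\mathcal T_v$ be the range of $\partial f_{\theta_0+v}$, and let $|v|\le|\hat v|$. Proposition 2(a) holds at $\theta_0+v$ up to a factor $2$, because $|v|$ is exponentially small. With eq.(5), this gives

$$\|\partial f_{\theta_0+v}u\|\ge N^{-o(1)}e^{-\rho n_+}|u|.\tag{11}$$

By Proposition 1(a), there is $u'$ with $|u'|\le H^C|v||u|$ and $\partial M_{n_-}(\theta_0)(u+u')=\partial M_{n_-}(\theta_0+v)u$. The function $\partial f_{\theta_0+v}u-\partial f_{\theta_0}(u+u')$ is then orthogonal to $P_{n_-}$. Eq.(6) gives

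$$\operatorname{dist}(\partial f_{\theta_0+v}u,\mathcal T_0)\le N^{o(1)}e^{-\rho n_-}|v||u|.\tag{12}$$

By eqs.(11) and (12), the projections onto the $S$-dimensional spaces $\mathcal T_{\hat v}$ and $\mathcal T_0$ differ by at most $N^{-c+o(1)}$. Integrating eq.(12) along the segment from $0$ to $\hat v$ gives $\operatorname{dist}(\hat g,\mathcal T_0)\le N^{-1/2-c+o(1)}$.

Since $B\ge2$, the MLE is an interior point. Hence $\langle\xi-\hat g,g\rangle_N=0$ for all $g\in\mathcal T_{\hat v}$. Unit vectors of $\mathcal T_{\hat v}$ and $\mathcal T_0$ are admissible by eq.(11). By eq.(9), the projection of $z-\hat g$ on $\mathcal T_{\hat v}$ has norm $o_P(N^{-1/2})$. Combining these estimates,

$$\|\hat g-\Pi_{\mathcal T_0}z\|=o_P(N^{-1/2}).$$

Conditionally, $\Pi_{\mathcal T_0}z$ is an $S$-dimensional centered Gaussian vector with covariance $(\sigma^2/N)(I+o(1))$. This proves $\|\hat g\|^2/\mathcal E\to1$.

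*Expectations.* If $t$ is bounded, then $D_{n_0}=O(N\mathcal E)$. Eq.(10) shows that $\|\hat g\|^2/\mathcal E$ has a bounded second moment outside the exceptional event. That event contributes $o(1)$, since $\|\hat g\|\le H^C$ always. Uniform integrability completes (a).

*Polynomials.* For any $t$, define $n_2,z_2$ as in Case 1. By eq.(6) and the bound on the Gram matrix, least squares in $P_{n_2}$ has error $z_2+o_P(N^{-1/2})$. This proves (c). ∎

*Proof of Theorem 2(b).* We use the van Trees argument ([12]) along vector fields that move one low-degree harmonic at a time.

Let $s(\theta)$ be the $D_{n_-}$th singular value of $\partial M_{n_-}(\theta)$. Choose an $H^C$-Lipschitz function $\chi(\theta)\in[0,1]$ such that

- $\chi=0$ if $s\le1/(2H)$ or $\max_i|a_i|\ge1-H^{-3}$;
- $\chi=1$ if $s\ge1/H$ and $\max_i|a_i|\le1-H^{-2}$.

Proposition 1(a) gives $E\chi(\theta_0)\to1$.

Let $Y$ be a unit harmonic of odd degree $k\le(1-2\delta)\min(1,t)n_*$. Define the Lipschitz vector field $X=\chi\,(\partial M_{n_-})^+Y/\lambda_k$, where $+$ denotes the pseudoinverse. By eqs.(5) and (6), uniformly in $\theta$ and $Y$,

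$$\Pi_{n_-}\partial_Xf_\theta=\chi Y,\qquad\|\partial_Xf_\theta\|\le1+o(1),\qquad|\operatorname{div}X|\le H^C/|\lambda_k|=o(\sqrt N).$$

Let $p_\theta$ be the density of the sample. We may assume that $\tilde f$ has finite average error. The law of $\theta_0$ is uniform and $X$ vanishes near the boundary of its support, so integration by parts gives

$$E\big[\langle\tilde f-f_0,Y\rangle(\operatorname{div}X+\partial_X\log p_{\theta_0})\big]=E\chi .$$

The second factor has mean square $E(\operatorname{div}X)^2+N\sigma^{-2}E\|\partial_Xf_{\theta_0}\|^2\le(1+o(1))N/\sigma^2$. The Cauchy–Schwarz inequality gives $E\langle\tilde f-f_0,Y\rangle^2\ge(1-o(1))\sigma^2/N$. Sum over an orthonormal basis of these harmonics, and let $\delta\to0$. ∎

## IV. GEOMETRY OF RANDOM HIDDEN UNITS

### A. Interpolation at random points

We need the first lemma both on $\mathbb S$ and on the torus $(\mathbb R/2\pi\mathbb Z)^d$. On the torus, $P_n$ denotes the real trigonometric polynomials with frequencies $|k|\le n$. Then $D_n=v_dn^d+O(n^{d-1})$, where $v_d$ is the volume of the unit ball. The product rule and the inequalities for $g\in P_n$ in II.C remain true. In both spaces, elements of $P_1$ of bounded norm realize every unit jet at every point.

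We use two standard tools.

McDiarmid's inequality ([13]) concerns a function of $h$ independent variables that changes by at most $L$ when one variable is replaced. It bounds the probability of a deviation $u$ from the mean, on either side, by $\exp(-2u^2/hL^2)$.

Cartan's estimate ([14], Ch. I, Theorem 11) concerns a function $F$ holomorphic on $|s|\le2er$, with $F(0)=1$ and $|F|\le A$. For $0<\eta<1$ it gives $\log|F|\ge-(2+\log\frac{3e}{2\eta})\log A$ on $|s|\le r$, outside discs whose radii sum to at most $4\eta r$. Apply it along the geodesics from a point $x$ and integrate in polar coordinates. For $g\in P_n$ with $\|g\|_\infty\le1$, $g(x)\neq0$, and $r\le\pi$, we obtain

$$\omega\Big\{y:\operatorname{dist}(x,y)\le r,\ |g(y)|<(\eta/e)^{C(nr+\log(1/|g(x)|))}\Big\}\le C\eta r^d.\tag{13}$$

**Lemma 1.** In either space, let $w_1,\dots,w_h$ be independent uniform points. Assume $Lh\le(1-\gamma)D_n$, where $\gamma=(\log n)^{-3d}$. With probability tending to one as $n\to\infty$, the jet map $P_n\to\mathbb R^{Lh}$ has a right inverse of norm at most $\exp(n^{0.6})$, with the supremum norm on $P_n$.

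*Proof.* Let $V\subset P_{n-1}$ consist of the functions with zero jets at $w_2,\dots,w_h$. Then $\dim V\ge\gamma D_n/2$. Let $b_V$ be the sum of the squares of an orthonormal basis of $V$. For a ball $\Omega$ of radius $r=n^{-0.45}$, put $Z_\Omega=\int_\Omega b_V\,d\omega$.

The law of $V$ is invariant under a transitive group of isometries, so $Eb_V$ is constant. Hence $EZ_\Omega\ge c\gamma n^{0.55d}$. Removing one point enlarges $V$ by at most $L$ dimensions, and so raises $Z_\Omega$ by an amount in $[0,L]$. McDiarmid's inequality gives $P(Z_\Omega<1)\le\exp(-c\gamma^2n^{0.1d})$.

Cover the space by $O(r^{-d})$ such balls. With probability $1-O(n^{-3d})$, each ball contains a point $x$ with $b_V(x)\ge1$. For that point there is $g\in V$ with $\|g\|_\infty=1$ and $|g(x)|\ge D_n^{-1/2}$.

Apply eq.(13) at each such $x$, with radius $2r$ and $\eta=n^{-3d}$. The point $w_1$ is independent of $V$. So with probability $1-O(n^{-3d})$, some $g\in V$ satisfies $\|g\|_\infty=1$ and $|g(w_1)|\ge\exp(-Cn^{0.55}\log n)$.

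The products of $g$ with elements of $P_1$ realize every jet at $w_1$, and have zero jets at the other points. A union bound over the $h=O(n^d)$ points finishes the proof. ∎

### B. Sampling at random points

The next lemma reaches the critical density of Landau's sampling theory ([15]), with each point counted $L$ times. Its constant is $n^{o(1)}$, which is what allows a unit to be removed in Theorem 1.

**Lemma 2.** Fix $\varepsilon>0$. Let $w_1,\dots,w_h$ be independent uniform points of $\mathbb S$, with $Lh\ge(1+\varepsilon)D_n$. With probability tending to one as $n\to\infty$, every $g\in P_n$ satisfies

$$\|g\|_\infty\le\exp\{(\log n)^{0.7}\}\,\max_i\big(|g(w_i)|+|\nabla g(w_i)|/n\big).$$

*Proof.* *Step 1: a weaker bound on the torus.* Fix $\varepsilon'>0$, and take at least $(1+\varepsilon')D_m/L$ independent uniform points of the torus. For large $m$, we claim that with probability at least $1-\exp(-m^{3/2})$,

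$$\|G\|_\infty\le e^{Cm/\log m}\max_i|\text{jet of }G\text{ at the }i\text{th point}|\qquad(G\in P_m).\tag{14}$$

Put $s=\lfloor m/\log^2m\rfloor$, and keep only the first $h'=\lfloor(D_{m+s}-D_s/4)/L\rfloor$ points. Let $J$ be their jet map on $P_{m+s}$. Let $Z$ count its singular values that are at least $\tau=\exp(-(m+s)^{0.6})$.

By Lemma 1, $Z=Lh'$ with probability at least $1/2$. By interlacing, replacing one point changes $Z$ by at most $L$. McDiarmid's inequality first gives $EZ\ge Lh'-C\sqrt{h'}$, and then

$$P(Z\le D_{m+s}-D_s)\le\exp(-cD_s^2/D_{m+s})\le\exp(-m^{3/2}).$$

The last inequality uses $d\ge2$.

Suppose $Z>D_{m+s}-D_s$ and $G\ne0$. The $D_s$-dimensional space $GP_s$ meets the span of the first $Z$ right singular vectors. Thus $|J(Gq)|\ge\tau\|Gq\|$ for some nonzero $q\in P_s$. The left side is at most $m^C\|q\|_\infty$ times the largest jet of $G$.

For the right side, $|G|\ge\|G\|_\infty/2$ on a cube of side $c/m$. By the Remez inequality, a trigonometric polynomial of degree $s$ in one variable is bounded by $(C/a)^{2s}$ times its maximum on any interval of length $a$. Applying this in each coordinate gives $\|Gq\|_\infty\ge m^{-Cs}\|G\|_\infty\|q\|_\infty$. Eq.(14) follows.

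*Step 2: small patches of the sphere.* Put $R=(\log n)^{0.7}$. Choose $\zeta>0$ with $(1+\zeta)^d<1+\varepsilon/2$, and let $m=\lceil(1+\zeta)R\rceil$. Fix $x_0\in\mathbb S$, and identify $x_0^\perp$ with $\mathbb R^d$. For a homogeneous $g\in P_n$ with $\|g\|_\infty=1$, define

$$F(y)=g(x_0+y/n)\,e^{-|y|^2/R}.$$

By Banach's theorem ([16]), the symmetric multilinear form of $g$ also has norm one. Hence $|g(u+iu')|\le(|u|+|u'|)^n$ for real $u,u'$, and

$$|F(y+iy')|\le\exp\big(-|y|^2/2R+|y'|+|y'|^2/R\big).$$

Shifting the contour shows that the Fourier transform of $F$ at a frequency $k$ with $|k|\ge1$ is at most $CR^{d/2}\exp(-R(|k|-1)^2/4)$.

Periodize $F$ with period $2\pi R$, and discard the frequencies beyond $m/R$. We obtain $G\in P_m$ on the torus such that $G(y/R)$ is within $e^{-cR}$ of $F(y)$ in $C^1(Q)$, where $Q=[-\pi R,\pi R]^d$.

Consider the points $w_i$ that are proportional, with either sign, to $x_0+y/n$ for some $y\in Q$. The identity $v_d\operatorname{area}(\mathbb S)=2(2\pi)^d/d!$ shows that their expected number is at least $(1+\varepsilon-o(1))v_dR^d/L$. The density of their coordinates $y$ is within a factor $1+o(1)$ of uniform. Randomly discarding an $o(1)$ fraction therefore leaves a binomial number of independent, exactly uniform points of $Q$.

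By Chernoff's bound and Step 1, these points satisfy eq.(14), except with probability $2\exp(-R^{3/2})$. This is smaller than every negative power of $n$. So w.h.p. eq.(14) holds for all $x_0$ in a fixed $1/(2n)$-net of $\mathbb S$ of polynomial size.

Given $g$, choose $x_0$ in the net with $|g(x_0)|\ge1/2$. Let $\mu=\max_i(|g(w_i)|+|\nabla g(w_i)|/n)$. The jets of $F$ at the sample points are at most $C\mu$. Eq.(14) gives

$$1/3\le|G(0)|\le e^{CR/\log R}(\mu+e^{-cR}).$$

Hence $\mu\ge e^{-R}$ for large $n$. ∎

*Proof of Proposition 1.* Put $n=n_-$. W.h.p., $(1-\delta/2+o(1))H$ units have $|a_i|\ge\delta/2$, whereas $D_n\sim(1-\delta)^dLH$. Their directions are independent of the $a_i$, so Lemma 2 applies to them.

Restrict $v$ to these units, and use the norm $|v|_1=\sum_i(|\alpha_i|+n|u_i|)\ge|v|$. Lemma 2 bounds the adjoint of $\partial M_n(\theta_0)$ from below in the dual norms. By duality, (a) holds with $|v|_1\le\Lambda\|m\|_*$, where $\Lambda=C\exp\{(\log n)^{0.7}\}$.

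For $|v|_1\le1$, Bernstein's inequality gives

$$\|(\partial M_n(\theta_0+v)-\partial M_n(\theta_0))v'\|_*\le C|v|_1|v'|_1.$$

Start at $v=0$, and repeatedly add a preimage, given by (a), of the residual $m-M_n(\theta_0+v)+M_n(\theta_0)$. While $|v|_1\le2\Lambda\|m\|_*$, each step multiplies the norm of the residual by at most $2C\Lambda^2H^{-1/2}\le1/2$. By induction the iterates stay in this ball. They converge to a solution, which proves (b). ∎

### C. Small sets of hidden units

**Lemma 3.** W.h.p., the following holds for every set $U$ of at most $Hn_*^{-1/4}$ target units. There are homogeneous polynomials $q_i$, $i\in U$, with $q_i(w_j)=\delta_{ij}$ for $j\in U$. Their degrees are $o(n_*)$ and their supremum norms are $e^{o(n_*)}$, uniformly in $U$.

Multiplication by powers of $w_i\cdot x$ raises the degree of $q_i$ to any larger value, and preserves the other properties.

*Proof.* Let $s$ be the least integer with $D_s>Hn_*^{-1/4}$, so that $s=O(n_*^{1-1/(4d)})$. Consider the unit vectors $\psi_i=K_s(w_i)/\sqrt{D_s}$.

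Reveal the points of a fixed set $U$ of size $u<D_s$ one at a time. At each stage, some $g\in P_s$ with $\|g\|_\infty=1$ vanishes at all previous points. The distance $X$ from the new $\psi_i$ to the span of the previous vectors is at least $|g(w_i)|/\sqrt{D_s}$. Eq.(13), applied at a maximum of $|g|$ with $r=\pi$, gives $E[X^{-c/s}\mid\text{past}]\le C$.

The volume spanned by $(\psi_i)_{i\in U}$ is the product of these distances. Take $\tau=H^{-Cs}$ with $C$ large. By Markov's inequality, the volume is below $\tau^u$ with probability at most $H^{-2u}$. Hence w.h.p. every such $U$ has volume at least $\tau^{|U|}$.

We claim that for $i\in U$ and nonempty $U'\subset U\setminus\{i\}$, the vector $\psi_i$ has distance at least $\tau^3$ from the span of some subset of $U'$ of size at least $|U'|/6$. For $|U'|\le2$, this follows from the volume bound for pairs.

Let $u=|U'|\ge3$ and $p=\lceil u/2\rceil$. The matrix with columns $\psi_j$, $j\in U'$, has norm at most $\sqrt u$. By the volume bound, its $p$th singular value is at least $\tau^2/\sqrt u$.

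Choose $p$ rows of maximal absolute determinant in the matrix of its first $p$ right singular vectors. By Cramer's rule, this submatrix has an inverse of norm at most $u$. The corresponding $p$ vectors $\psi_j$ therefore have least singular value at least $\tau^2u^{-3/2}$. Split them into two groups of size at least $u/6$. A unit vector cannot be closer than $\tau^2/(4u^2)$ to both spans. This proves the claim.

The claim gives $g\in P_s$ with $\|g\|_\infty\le1$ and $|g(w_i)|\ge\tau^3$, vanishing on at least a sixth of $U'$. Repeat on the remaining points, and multiply the $O(\log H)$ polynomials obtained. After normalization at $w_i$, the product has degree $O(s\log H)$ and norm $\exp(O(s\log^2H))$. ∎

### D. Stable identifiability

*Proof of Proposition 2.* Write $M=M_n$ and $n'=\lfloor(1+\delta/2)n_*\rfloor$. We assume the conclusions of Lemma 1 in degrees $n'$ and $n$, and that of Lemma 3. We also assume $|a_i|\ge H^{-2}$ and $|w_i\pm w_j|\ge H^{-2}$ for $i\ne j$. All of these hold w.h.p.

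Let $J_0$ be the jet map on $P_n$ at the target directions. Its $S$ singular values are at least $\exp(-n^{0.6})$, which proves (a).

For (b), put $r=e^{-\kappa n/2}$. Let $\theta=(a'_j,w'_j)_j$ satisfy $\|M(\theta)-M(\theta_0)\|\le r^2$. All estimates below are uniform in $\theta$.

*Step 1: a volume argument.* We show that w.h.p., for every such $\theta$, there is a subspace $V'\subset\ker J_0$ of codimension at most $p=\lceil CHn^{-1/3}\rceil$ such that

$$|g(w'_j)|\le r^{1/3}\|g\|\qquad(g\in V',\ 1\le j\le H).\tag{15}$$

Take a deterministic $r$-net of the parameter space with at most $(H^C/r)^S$ points. For a net point $\bar\theta$, let $\bar J$ be the jet map at its directions. Put

$$A=\bar J^*\bar J+r^2I,\qquad G(\theta_0)=r^{-1}A^{-1/2}\big(M(\theta_0)-M(\bar\theta)\big).$$

If $\bar\theta$ is within $r$ of $\theta$, Taylor's formula gives $M(\theta_0)-M(\bar\theta)=\bar J^*u+O(H^Cr^2)$ with $|u|\le H^Cr$. Hence $\|G(\theta_0)\|\le H^{C_0}$ for a constant $C_0$.

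For fixed $\bar\theta$, regard $G$ as a function of the random target. Its $S$-dimensional Jacobian is

$$\operatorname{Jac}G=r^{-S}\prod_i|a_i|^d\,\det(J_0A^{-1}J_0^*)^{1/2}.$$

By the Cauchy–Binet formula, this is at most the sum of the Jacobians of the projections of $G$ onto $S$ coordinates. There are at most $2^{D_n}\le e^{CS}$ such projections. Each is a polynomial map of degree $n+1$ on a set defined by $H$ quadratic equations. By Bézout's theorem, a value has at most $2^H(n+1)^S$ nondegenerate preimages. The area formula therefore gives

$$E\big[\mathbf 1\{\|G\|\le H^{C_0}\}\operatorname{Jac}G\big]\le H^{CS}.\tag{16}$$

Multiply eq.(16) by $r^S$ and sum over the net, so that the powers of $r$ cancel. By Markov's inequality and $|a_i|\ge H^{-2}$, w.h.p. every net point with $\|G(\theta_0)\|\le H^{C_0}$ satisfies $\det(J_0A^{-1}J_0^*)\le H^{CS}$.

The eigenvalues of $J_0A^{-1}J_0^*$ are at least $e^{-n^{2/3}}$, and $\bar J$ has rank at most $S$. For $W=\bar J^*\bar J+J_0^*J_0$ we conclude

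$$\det(I+r^{-2}W)=\det(r^{-2}A)\det(I+J_0A^{-1}J_0^*)\le r^{-2S}e^{CSn^{2/3}}.$$

The largest $S$ eigenvalues of $W$ are at least $e^{-n^{2/3}}$. Every further eigenvalue of size at least $r$ contributes a factor at least $1/r$ to this determinant. Thus at most $S+p$ eigenvalues are at least $r$.

On the span of the other eigenvectors, both $J_0$ and $\bar J$ have norm at most $r^{1/2}$. Projection onto $\ker J_0$ moves a unit vector of this span by at most $r^{1/2}\exp(n^{0.6})$. Let $V'$ be the image. Since $\theta$ is within $r$ of $\bar\theta$, eq.(15) holds.

*Step 2: few target units are missed.* Put $\eta=r^{1/20}$. Call unit $j$ of $\theta$ *near* target unit $i$ if $w'_j$ is within $\eta$ of $\pm w_i$. A unit is near at most one target unit. Let $F$ be the set of units near none, and let $U$ be the set of target units with no near unit. Then $|F|\le|U|$.

By Lemma 1, there is $h_i\in P_{n'}$ with $h_i(w_i)=1$, zero jets at the other target points, and $\|h_i\|_\infty\le e^{o(n)}$. For $i\in U$, Bernstein's inequality gives $|h_i(w'_j)|\le\eta^2e^{o(n)}$ for all $j\notin F$.

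Put $m=n-n'-2\asymp n$, and test $M(\theta)-M(\theta_0)$ against $h_iq$. For $i\in U$ and $q\in P_m$ we get

$$\Big|a_iq(w_i)-\sum_{j\in F}\Gamma_{ij}\,q(w'_j)\Big|\le\eta^2e^{o(n)}\|q\|_\infty,\tag{17}$$

where $\Gamma_{ij}=a'_jh_i(w'_j)$ and $\|\Gamma\|\le e^{o(n)}$.

Next we construct $h\in P_{n'+2}$ with zero jets at all target points, such that

$$\|h\|_\infty\le1,\qquad|h(w'_j)|\ge\eta^2e^{-o(n)}\quad(j\in F).$$

For one $j\in F$, use Lemma 1 to write $(w'_j\cdot x)^{n'}=g_0+\sum_ig_i$. Here $g_0$ has zero jets at all target points, $g_i$ has zero jets at all but $w_i$, and all norms are $e^{o(n)}$. One summand has modulus at least $1/(H+1)$ at $w'_j$. If it is $g_0$, keep it. If it is $g_i$, multiply it by $|x|^2-(w_i\cdot x)^2$, which has zero jet at $w_i$ and is at least $c\eta^2$ at $w'_j$.

Combine the polynomials obtained for $j\in F$ with independent uniform coefficients in $[-1,1]$. With probability at least $1/2$, this loses at most a factor $2H$ at every $w'_j$. Normalization gives $h$.

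The space $\mathcal Q=\{q\in P_m:hq\in V'\}$ has codimension at most $p$. For $q\in\mathcal Q$, eq.(15) gives $|q(w'_j)|\le\eta^2\|q\|_\infty$ on $F$. Eq.(17) then gives $|q(w_i)|\le\eta^2e^{o(n)}\|q\|_\infty$ on $U$.

Suppose $|U|>p$, and apply Lemma 3 in degree $m$ to $p+1$ elements of $U$. Some nonzero combination $q$ of the resulting polynomials lies in $\mathcal Q$. It satisfies $\|q\|_\infty\le e^{o(n)}\max_{i\in U}|q(w_i)|$, which contradicts the preceding bound. Hence $|U|\le p$.

*Step 3: no target unit is missed.* Suppose $U\ne\emptyset$. Lemma 3 now applies to all of $U$, and gives $q_k\in P_{m-1}$ for $k\in U$. Put $\Phi_{jk}=q_k(w'_j)(w_k\cdot w'_j)$ for $j\in F$. By eq.(17),

$$\Gamma\Phi=\operatorname{diag}(a_k)_{k\in U}+O(\eta^2e^{o(n)}).$$

This matrix is invertible, with inverse of norm at most $2H^2$. Since $|F|\le|U|$, it follows that $\Gamma$ is square and $\|\Gamma^{-1}\|\le e^{o(n)}$.

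Fix $k\in U$. The same identity shows that $|q_k(w'_j)|\ge e^{-o(n)}$ for some $j\in F$. Choose a unit vector $b\perp w_k$ with $|b\cdot w'_j|\ge\eta/2$, and put $q(x)=q_k(x)(b\cdot x)$. Then $|q(w'_j)|\ge\eta e^{-o(n)}$. But $q$ vanishes on $U$, so eq.(17) and the bound on $\Gamma^{-1}$ give $|q(w'_j)|\le\eta^2e^{o(n)}$. This is a contradiction.

*Step 4: conclusion.* Every target unit now has exactly one near unit. Permute the units and change signs so that $|w'_i-w_i|\le\eta$. Testing against $h_i(x)(w_i\cdot x)^{n-n'}$ gives $|a'_i-a_i|\le\eta e^{o(n)}$. Thus $\theta=\theta_0+v$ with $|v|\le\eta e^{o(n)}$. By (a) and Taylor's formula,

$$\|M(\theta)-M(\theta_0)\|\ge e^{-n^{2/3}}|v|-H^C|v|^2\ge\tfrac12e^{-n^{2/3}}|v|.\qquad∎$$

## V. CONCLUDING REMARKS

For random targets in the model (1), three changes occur at the same value of $\log N$, to first order. The target becomes distinguishable from smaller networks, the regular formula (3) becomes valid, and the network begins to beat the polynomial rate of Theorem 2(c). This proves a precise form of the proposal in [1] that ordinary targets should be regarded as almost overrealizable.

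The effect on the error differs from that in the linear example of [1]. Below the threshold, the error of the MLE is smaller than eq.(3) predicts, because a fraction $1-t^{L-1}$ of the parameter directions is invisible in the data.

The proofs use a fixed input dimension $L\ge3$, rotation invariance, unit hidden weight vectors, and output weights at most polynomial in $H$. They concern the global MLE, and say nothing about iterative learning. Biases, nonuniform target weights, and sample sizes polynomial in $H$ are not covered.
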